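# Honest Inference for the Unweighted LATE in Binary IV Models: The Cost at Each Law and the Value of Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how short an honest confidence set for the local average treatment effect (LATE) can be at an individual law of a binary monotone instrumental-variable model. The scalar covariate has a known uniform distribution, and overlap and cell-interiority bounds hold. The instrument propensity and the two marginal regressions have known Hölder smoothness $\beta<1/4$. The first stage has known order $\lambda$, which may vanish with $n$.

For every smooth positive propensity-based weighting of compliers, we find the optimal expected diameter, up to constants, at each law with slack in the restrictions other than monotonicity. It is the known rate for overlap weights plus a term determined by where the compliers are. When complier outcomes are nondegenerate and the conditional first stage is mildly regular, this term is governed by a weighted $L^q$ quasi-norm of that first stage, with $q=(1-4\beta)/(1-\beta)$.

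The minimax rate for the LATE is $n^{-4\beta/(4\beta+1)}/\lambda+(n\lambda)^{-2\beta/(2\beta+1)}$, truncated at one. Removing overlap weights is therefore free in rate when $\lambda\le n^{-2\beta/(4\beta+1)}$. For stronger instruments it is costly, and the minimax rate is slower than the optimal rate at every single law. If monotonicity is weakened to a nonnegative first stage and a bounded Wald ratio, the minimax rate becomes $n^{-2\beta/(2\beta+1)}/\lambda$, truncated at one.

## 1 Introduction and Related Literature

### 1.1 The question: identification versus information

Monotonicity is assumed in order to give a Wald ratio a causal meaning. It also forces four observable conditional covariances to have known signs. Do those signs make the ratio easier to learn?

We ask this in the model of *Honest Adaptation in Binary IV Models*, cited below as [HA]. That paper studies an overlap-weighted complier effect and obtains the honest diameter rate

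$$1\wedge \frac{n^{-r}}{\lambda},\qquad r=\frac{4\beta}{4\beta+1}.\tag{1.1}$$

The rate holds both at one reference law and in the worst case. Its upper bound needs monotonicity only to bound the parameter, and it leaves the unweighted LATE untreated.

The model makes $E[Z\mid X]$, $E[D\mid X]$ and $E[Y\mid X]$ smooth, but leaves the conditional covariances arbitrarily rough. Removing the overlap weights means multiplying those rough functions by an unknown function of the propensity. Monotonicity then matters, because a small first stage bounds the rough functions in $L^1$.

### 1.2 A law-by-law answer and its contribution

Theorem 3.1 gives the optimal expected diameter at every interior law, for every smooth positive weight. Slack in the monotonicity inequalities is not required. For the LATE, under the conditions of Corollary 3.2 and with the propensity bounded away from $1/2$, the answer is

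$$1\wedge\frac{n^{-r}+n^{-2\beta}\|w\|_q^{1-4\beta}}{\lambda},\qquad w=\operatorname{Cov}(Z,D\mid X),\qquad q=\frac{1-4\beta}{1-\beta}.\tag{1.2}$$

Because $q<1$, concentrating a fixed number of compliers on a smaller covariate set reduces the second term. Two laws can have the same nuisance means, first-stage strength and LATE, yet admit different rates.

Theorem 3.3 gives the minimax rate. Within our class, overlap weights are the only weights that attain (1.1) uniformly at all strengths. For every other weight, the local and minimax rates separate once $\lambda\gg n^{-r/2}$.

Proposition 3.4 shows what monotonicity contributes. With it, optimal sets for the LATE contract uniformly exactly when $\lambda\gg n^{-r}$. With only a nonnegative first stage and a bounded ratio, they require $\lambda\gg n^{-2\beta/(2\beta+1)}$.

### 1.3 Relation to existing results

The closest work is [HA], from which we take the model and the risk. Our first family of alternatives extends its construction to general laws. The LATE and its covariate-adjusted form are due to Imbens and Angrist (1994) and Frölich (2007). The observable inequalities appear in Balke and Pearl (1997) and Kitagawa (2015). Crump et al. (2006) and Li, Morgan and Zaslavsky (2018) single out overlap weights by asymptotic variance. Our distinction is between rates.

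Robins et al. (2008, 2009) develop the minimax theory of bilinear causal functionals. The exponent $2\beta/(2\beta+1)$ is what their formula gives when one smoothness index is zero, and we use their scheme of comparing two mixtures. Multiresolution estimation of cubic terms goes back to Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). To our knowledge, the dependence on instrument strength and on the individual law found here is new.

Cai, Low and Xia (2013) develop expected length at an individual function as a benchmark under shape constraints, for a linear functional. Estimating the distance from a provisional centre follows Robins and van der Vaart (2006).

Fractional norms and bulk–tail splits are known in local goodness-of-fit testing (Valiant and Valiant, 2017; Balakrishnan and Wasserman, 2019; Chhor and Carpentier, 2021), and we borrow that viewpoint. In those problems the noise shrinks with the null density. Here the observed cells are bounded below, and locality comes from the monotonicity constraint.

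Chetverikov and Wilhelm (2017) show that different monotonicity restrictions help in weakly identified nonparametric IV regression. Zhu (2021) studies how a few defiers obstruct learning the sign of the LATE. Coussens and Spiess (2021) exploit heterogeneous compliance by reweighting, which generally changes the estimand. In (1.2), concentration helps with the estimand held fixed.

### 1.4 Scope and organization

We keep the known design, known $\beta<1/4$ and known identification stratum of [HA]. Section 2 sets out the model, Section 3 states the results, and Section 4 proves them in full. Section 5 describes the regimes and limitations, and Section 6 concludes.

## 2 Model, Target, and Honest Inference

### 2.1 Observations and instrumental-variable restrictions

We observe $n\ge2$ independent copies of $(Y,D,Z,X)$, with $Y,D,Z$ binary and $X\sim U[0,1]$. Integrals and norms refer to Lebesgue measure on $[0,1]$. Put

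$$\zeta=E[Z\mid X],\qquad \mu_V=E[V\mid X],\qquad C_V=\operatorname{Cov}(Z,V\mid X).$$

For a cell $k=(d,y)$, let $\mathbf 1_k=1\{(D,Y)=k\}$ and $\sigma_k=2d-1$, and define

$$\nu_k=E[\mathbf 1_k\mid X],\qquad c_k=\sigma_k\operatorname{Cov}(Z,\mathbf 1_k\mid X).$$

Then $\sum_k\nu_k=1$, $\sum_k\sigma_kc_k=0$, and

$$P\{Z=z,(D,Y)=k\mid X\}=\zeta^z(1-\zeta)^{1-z}\nu_k+(2z-1)\sigma_kc_k.\tag{2.1}$$

Conversely, any $(\zeta,\nu,c)$ that satisfies the two identities and makes (2.1) nonnegative defines a law. We impose

$$\tfrac14\le\zeta\le\tfrac34,\qquad P\{(D,Y)=k\mid Z,X\}\ge\tfrac1{16},\tag{2.2}$$

$$c_k\ge0\quad\text{for all four cells}.\tag{2.3}$$

Given (2.2), condition (2.3) is equivalent to a representation with conditional instrument independence, exclusion and no defiers [HA, Section 2.1]. In that representation, $c_{(d,y)}=\zeta(1-\zeta)P\{\text{complier},Y(d)=y\mid X\}$. In particular,

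$$w:=C_D=c_{10}+c_{11}=c_{00}+c_{01},\qquad C_Y=c_{11}-c_{01},\qquad |C_Y|\le w.$$

### 2.2 Target parameters and identification strength

Fix a positive $g\in C^3[1/4,3/4]$. The target is

$$\tau_g=\frac{\Psi_Y}{\Psi_D}\in\Theta=[-1,1],\qquad \Psi_V=\int g(\zeta)C_V.$$

A constant $g$ gives the overlap-weighted effect. The choice $g(\zeta)=1/\{\zeta(1-\zeta)\}$ gives the LATE, and $g(\zeta)=1/(1-\zeta)$ gives the effect on treated compliers.

For a known $\lambda\in(0,1/32]$, which may depend on $n$, we require

$$\lambda\le\Lambda:=\int w\le2\lambda.\tag{2.4}$$

### 2.3 The large model, its submodels, and a relaxation

Fix $\beta\in(0,1/4)$ and let $S=1\{X\ge1/2\}$. The large model $\mathcal P_1$ consists of the laws satisfying (2.2)–(2.4) for which $\zeta,\mu_D,\mu_Y$ have $\beta$-Hölder seminorm at most $2$ on each cell of $S$, rescaled to $[0,1]$.

The simple model $\mathcal P_0\subset\mathcal P_1$ requires these three means to be functions of $S$. The smaller model $\mathcal P_{00}$ requires the whole conditional law (2.1) to be a function of $S$.

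The relaxed model $\widetilde{\mathcal P}\supset\mathcal P_1$ replaces (2.3) by $w\ge0$ and $|\tau_g|\le1$. There $\tau_g$ is simply a Wald ratio.

A law in $\mathcal P_1$ is *$\varepsilon$-interior* if the inequalities in (2.2) and the Hölder bounds hold with margin $\varepsilon>0$, and $(1+\varepsilon)\lambda\le\Lambda\le(2-\varepsilon)\lambda$. No margin is required in (2.3).

For $p\in(1/4,3/4)$, define the reference law $P^{(p)}$ by

$$\zeta=p,\qquad\nu_k=\tfrac14,\qquad c_k=\tfrac34\lambda.$$

It lies in $\mathcal P_{00}$ and is interior with a margin depending only on $p$. The reference law of [HA] is $P^{(1/2)}$.

### 2.4 Honest confidence sets and diameter risk

Fix $\alpha\in(0,1/2)$. A possibly randomized closed set $\mathcal C\subseteq\Theta$ is *honest on $\mathcal B$* if it covers $\tau_g(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal B$. With $\operatorname{diam}\varnothing=0$, let

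$$L(\mathcal A;\mathcal B)=\inf_{\mathcal C\text{ honest on }\mathcal B}\ \sup_{P\in\mathcal A}E_P\operatorname{diam}\mathcal C.$$

Constants, written $K$ or hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\alpha,\beta,g$, and on $\varepsilon$ or $p$ where these appear. They do not otherwise depend on the law, and never on $n$ or $\lambda$.

## 3 Main Results and the Benchmark without Monotonicity

### 3.1 A modulus for the complier masses

Let $J_*$ be the least power of two that is at least $n^{2/(4\beta+1)}$. Then $J_*\ge n$ and

$$J_*^{-2\beta}\asymp\sqrt{J_*}/n\asymp n^{-r},\qquad r<1/2.$$

Call the dyadic intervals of length $1/J_*$ *base bins*, and let $\Pi$ average over them. Let $\mathcal I$ be the set of dyadic intervals of length at most $1/J_*$.

Given a law $P$, put $b=g'(\Pi\zeta)$. This function has a constant value $b_I$ on each $I\in\mathcal I$, and we set $\gamma_I=|b_I||I|^\beta$. For a bounded function $s\ge0$, define

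$$\Omega(s)=\sup\Big\{\sum_{I\in\mathcal I}\gamma_I\int u_I:\ 0\le u_I\le s1_I,\ \ \sum_{I\in\mathcal I}\|u_I\|_2^4\le n^{-2}\Big\}.\tag{3.1}$$

The function $u_I$ represents complier mass moved in step with a propensity fluctuation on $I$. The first constraint preserves monotonicity, and the second makes the move statistically undetectable.

With $V_{(d,y)}=y-\tau_g(P)d$, put

$$\Omega_n(P)=\max_{k\ne k'}|V_k-V_{k'}|\,\Omega(c_k\wedge c_{k'}),\qquad R_n(P)=n^{-r}+\Omega_n(P).$$

### 3.2 The optimal diameter at each law

**Theorem 3.1 (Law-by-law honest diameter).** *Let $n\ge2$ and $0<\lambda\le1/32$.*

*(i) Lower bound. If $P$ is $\varepsilon$-interior, every set honest on $\mathcal P_1$ satisfies*

$$E_P\operatorname{diam}\mathcal C\gtrsim1\wedge R_n(P)/\lambda.$$

*(ii) Attainment at each law. For every $P\in\mathcal P_1$, there is a set tuned to $P$ and honest on $\mathcal P_1$ with*

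$$E_P\operatorname{diam}\mathcal C\lesssim1\wedge R_n(P)/\lambda.$$

*(iii) Simultaneous attainment. A single set honest on $\mathcal P_1$ satisfies the bound in (ii) at every $P\in\mathcal P_{00}$.*

For constant $g$ the modulus vanishes, so (1.1) is the exact order at every interior law. For other weights it can be evaluated as follows.

**Corollary 3.2 (Closed form).** *(a) Let $P$ be $\varepsilon$-interior. Suppose that $c_k\ge\varepsilon w$ for all $k$ and that $\|w-\Pi w\|_1\le J_*^{-\beta}/\varepsilon$. With $q=(1-4\beta)/(1-\beta)$,*

$$L(\{P\};\mathcal P_1)\asymp1\wedge\frac1\lambda\Big\{n^{-r}+n^{-2\beta}\Big(\int|g'(\zeta)|^{1/(1-\beta)}w^q\Big)^{1-\beta}\Big\}.$$

*(b) If $g$ is not constant, then*

$$\sup_{P\in\mathcal P_1}L(\{P\};\mathcal P_1)\asymp1\wedge\Big\{\frac{n^{-r}}\lambda+(n\lambda^2)^{-2\beta}\Big\}.$$

*This order is attained at $P^{(p)}$ for any fixed $p$ with $g'(p)\ne0$.*

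The condition $c_k\ge\varepsilon w$ keeps complier outcome probabilities away from zero and one. The condition on $w$ holds under a fixed bound on its cellwise $\beta$-Hölder seminorm or on its total variation.

### 3.3 The uniform rate

**Theorem 3.3 (Minimax honest diameter).** *If $g$ is not constant, then for all $n\ge2$ and $0<\lambda\le1/32$,*

$$L(\mathcal P_0;\mathcal P_1)\asymp L(\mathcal P_1;\mathcal P_1)\asymp1\wedge\Big\{\frac{n^{-r}}\lambda+(n\lambda)^{-2\beta/(2\beta+1)}\Big\}.$$

To compare the three rates, write $\lambda=x\,n^{-r/2}$. Then

$$\frac{n^{-r}}\lambda=n^{-r/2}x^{-1},\qquad(n\lambda^2)^{-2\beta}=n^{-r/2}x^{-4\beta},\qquad(n\lambda)^{-\frac{2\beta}{2\beta+1}}=n^{-r/2}x^{-\frac{2\beta}{2\beta+1}}.\tag{3.2}$$

For $x\le1$ the first term dominates, and every weight has rate (1.1). As $x\to\infty$, the third term dominates the second, which dominates the first. In that range no lower bound at a single law can give the minimax rate, and the tuning in Theorem 3.1(ii) cannot be removed even over $\mathcal P_0$.

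### 3.4 The benchmark without monotonicity

**Proposition 3.4 (Nonnegative first stage only).** *If $p\in(1/4,3/4)$ and $g'(p)\ne0$, then*

$$L(\{P^{(p)}\};\widetilde{\mathcal P})\asymp1\wedge\frac{n^{-2\beta}}\lambda,\qquad L(\widetilde{\mathcal P};\widetilde{\mathcal P})\asymp1\wedge\frac{n^{-2\beta/(2\beta+1)}}\lambda.$$

*If $g$ is constant, both risks have order $1\wedge n^{-r}/\lambda$.*

## 4 Proofs and Attaining Procedures

The functional $\Omega$ is monotone in $s$, and it is subadditive because $u_I=u_I\wedge s+(u_I-s)_+$. Summing the geometric weights in (3.1) gives

$$\Omega(s)\lesssim J_*^{-\beta}\|s\|_1,\qquad|\Omega(s)-\Omega(s')|\lesssim J_*^{-\beta}\|s-s'\|_1.\tag{4.1}$$

In particular, $\Omega_n(P)\lesssim\lambda$. Every upper bound may be truncated at one, since diameters are at most two.

### 4.1 Two testing lemmas

Let $\eta=(1-2\alpha)/4$. The first lemma is the usual transfer of coverage. The second is Ingster's second-moment calculation, allowing overlapping perturbations.

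**Lemma 4.1.** *Let $\mathbb P_0,\mathbb P_1$ be finite mixtures of $n$-sample laws, with total variation distance at most $\eta$. Suppose that all components of $\mathbb P_0$ lie in $\mathcal A\subseteq\mathcal B$ and have target $t$. Suppose that, with mixing probability at least $1-\eta$, a component of $\mathbb P_1$ lies in $\mathcal B$ and has $|\tau_g-t|\ge\Delta$. Then $L(\mathcal A;\mathcal B)\ge2\eta\Delta$.*

*Proof.* An honest set contains the target of one of these distant components with $\mathbb P_1$-probability at least $1-\alpha-\eta$. The same event has $\mathbb P_0$-probability at least $1-\alpha-2\eta$. The set therefore contains both $t$ and a distant target with $\mathbb P_0$-probability at least $1-2\alpha-2\eta=2\eta$. ∎

**Lemma 4.2.** *Let $P$ satisfy (2.2). For independent uniform signs $v_i$, let $P_v$ be a law obtained by adding*

$$A\sum_iv_ih_i(x)+A'\sum_iv_iu_i(x)$$

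*to the probabilities (2.1). Here the sums are finite, and $A,A'$ are functions of $(z,k,x)$ bounded by a constant and free of $v$. Put*

$$\Sigma=\sum_{i,j}\{\langle h_i,h_j\rangle^2+\langle u_i,u_j\rangle^2\}.$$

*If $n^2\Sigma$ is below a sufficiently small constant, then $E_vP_v^{\otimes n}$ is within total variation $\eta$ of $P^{\otimes n}$.*

*Proof.* Let $G$ be the Gram matrix in $L^2(P)$ of the coefficients of $v_i$ in $dP_v/dP$. The probabilities (2.1) are at least $1/64$. Thus $G$ is dominated, in the positive semidefinite order, by a constant times the sum of the Gram matrices of $(h_i)$ and $(u_i)$. Hence $\|G\|_{HS}^2\le K\Sigma$.

Let $v'$ be an independent copy of $v$. Bounding sign moment generating functions by Gaussian ones, first in $v'$ and then in $v$, gives

$$1+\chi^2=E(1+v^\top Gv')^n\le Ee^{nv^\top Gv'}\le\det(I-n^2G^2)^{-1/2}\le(1-Kn^2\Sigma)^{-1/2}.\qquad∎$$

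### 4.2 The lower bound at each law

Let $P$ be $\varepsilon$-interior, with coordinates $(\zeta,\nu,c)$. Put $t=\tau_g(P)$, $V=Y-tD$ and $\Psi=\Psi_Y-t\Psi_D$. Then $\Psi(P)=0$, and for $P'\in\mathcal P_1$,

$$|\tau_g(P')-t|\asymp|\Psi(P')|/\lambda.\tag{4.2}$$

Below, $\kappa>0$ is a sufficiently small constant.

It suffices to treat $n\ge n_0$ for a constant $n_0$. Indeed, for fixed $P$ and $\lambda$ the risk is nonincreasing in $n$, and the bound at $n_0$ is a positive constant.

**The term $n^{-r}$.** Set

$$\delta^2=\kappa^2(\lambda\wedge J_*^{-2\beta}),\qquad h(x)=\delta\sum_Bv_B1_B(x)\sin(2\pi J_*x),$$

where the sum runs over base bins. The Hölder seminorm of $h$ is $O(\kappa)$, and $h^2$ does not depend on $v$.

Let $\chi^+_{(d,y)}=1\{y=d\}$ and $\chi^-_{(d,y)}=1\{y\ne d\}$. Define $P_v^\pm$ by the coordinates

$$\zeta+h,\qquad\nu_k-\sigma_k\chi_k^\pm h,\qquad c_k+\chi_k^\pm h^2.$$

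Both identities preceding (2.1) are preserved, as is (2.3). Each of the three means moves by $h$ or $-h$, and $\Lambda$ increases by $\delta^2/2$. Interiority therefore gives $P_v^\pm\in\mathcal P_1$.

The terms in $h^2$ cancel in (2.1). Lemma 4.2 thus applies, with $\Sigma\le\delta^4/J_*\le\kappa^4n^{-2}$.

We have $\Psi(P_v^\pm)=\int g(\zeta+h)F^\pm$, where $F^\pm=C_V+(\pm1-t)h^2$. Consequently

$$\Psi(P_v^+)-\Psi(P_v^-)\ge\delta^2\min g.$$

For one choice of sign, then, $|E_v\Psi(P_v^\pm)|\gtrsim\delta^2$.

The contributions of different base bins are independent. Since $\|F^\pm\|_\infty\lesssim1$ and $\|F^\pm\|_1\lesssim\lambda$,

$$\operatorname{Var}_v\Psi(P_v^\pm)\lesssim\delta^2\sum_B\Big(\int_B|F^\pm|\Big)^2\lesssim\delta^2(\lambda^2\wedge J_*^{-1})\le\kappa^{-2}J_*^{-1/2}\delta^4.$$

Chebyshev's inequality, (4.2) and Lemma 4.1 give $L(\{P\};\mathcal P_1)\gtrsim1\wedge n^{-r}/\lambda$.

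**The term $\Omega_n(P)$.** We may now assume that $\Omega_n(P)\ge K_1n^{-r}$, where $K_1$ is a large constant chosen after $\kappa$. By (4.1), this implies $\lambda\gtrsim n^{-r}$.

Choose a pair $k,k'$ attaining $\Omega_n(P)$, and put $s=c_k\wedge c_{k'}$. Choose a finite feasible family $(u_I)$ in (3.1) with value at least $\Omega(s)/2$.

We first thin this family. Put $\tilde u_I(x)=u_I(x)$ if

$$|I|^{\beta/2}u_I(x)\ge|I'|^{\beta/2}u_{I'}(x)\quad\text{for all }I'\in\mathcal I\text{ containing }I,$$

and put $\tilde u_I(x)=0$ otherwise. For each $I\ni x$, some $I'\supseteq I$ satisfies $|I|^{\beta/2}u_I(x)\le|I'|^{\beta/2}\tilde u_{I'}(x)$. Multiplying by $|b(x)||I|^{\beta/2}$ and summing geometric series gives

$$\sum_I\gamma_I\int\tilde u_I\gtrsim\Omega(s).$$

If $I\subseteq I'$, then $\tilde u_{I'}\le(|I|/|I'|)^{\beta/2}\tilde u_I$ wherever $\tilde u_I>0$. Therefore

$$\sum_I\tilde u_I\lesssim s,\qquad\sum_{I,I'}\langle\tilde u_I,\tilde u_{I'}\rangle^2\lesssim\sum_I\|\tilde u_I\|_2^4\le n^{-2}.\tag{4.3}$$

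Let $\psi_I(x)=(1-\operatorname{dist}(x,I)/|I|)_+$. Over the same finite family, set

$$h=\kappa\sum_Iv_I\operatorname{sgn}(b_I)|I|^\beta\psi_I,\qquad u=\kappa\sum_Iv_I\tilde u_I.$$

At most three tents of each length are nonzero at any point. Hence $\|h\|_\infty\lesssim\kappa J_*^{-\beta}$ and

$$|h(x)-h(x')|\lesssim\kappa\sum_{j\ge0}2^{-j\beta}(1\wedge2^j|x-x'|)\lesssim\kappa|x-x'|^\beta.$$

Define $P_v$ by replacing $\zeta$ with $\zeta+h$, $c_k$ with $c_k+\sigma_ku$, and $c_{k'}$ with $c_{k'}-\sigma_{k'}u$. By (4.3), $|u|\le K\kappa s\le s$. Thus $P_v$ satisfies every restriction of $\mathcal P_1$ except possibly (2.4).

Each tent meets a bounded number of tents of each length at least its own. The tents therefore contribute to $\Sigma$ at most

$$K\kappa^4\sum_{I\in\mathcal I}|I|^{2+2\beta}J_*^{-2\beta}\lesssim\kappa^4J_*^{-1-4\beta}\le\kappa^4n^{-2}.$$

Together with (4.3), this verifies the hypothesis of Lemma 4.2.

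Under $P_v$, the function $C_V$ becomes $C_V+(V_k-V_{k'})u$. Also $g(\zeta+h)=g(\zeta)+bh+O(J_*^{-2\beta})$. Since $\psi_I=1$ on $I$,

$$E_v\Psi(P_v)=\kappa^2(V_k-V_{k'})\sum_I\gamma_I\int\tilde u_I+O(n^{-r}).$$

For large $K_1$, this has absolute value at least a constant times $\Omega_n(P)$. Moreover, $E_v\Lambda(P_v)=\Lambda(P)$.

Both $\Psi(P_v)$ and $\Lambda(P_v)$ are sums of $J_*$ bin integrals of size $O(1/J_*)$. Each integral involves only signs attached to its own bin and the two adjacent bins. Both variances are therefore $O(1/n)$.

Since $\Omega_n(P)$ and $\lambda$ are at least of order $n^{-r}\gg n^{-1/2}$, the following holds with probability at least $1-\eta$ for large $n$: $P_v\in\mathcal P_1$ and $|\Psi(P_v)|\gtrsim\Omega_n(P)$. Lemma 4.1 and (4.2) complete the proof of Theorem 3.1(i). ∎

### 4.3 The upper bound at each law

The next lemma is dual to (3.1). It divides a rough bilinear term into a part controlled by a quadratic statistic and a part controlled by positivity.

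**Lemma 4.3.** *Let $s\ge0$ be bounded, $|m|\le2$, and $R>|m|\Omega(s)$. There exist*

- *a function $H$ with $0\le H\lesssim J_*^{-\beta}$ and $\int Hs\le R$;*
- *an orthogonal projection $\Pi'$ of rank at most $2J_*$; and*
- *a positive semidefinite operator $T$ with $\|T\|_{HS}^2\le2$,*

*with the following property. If $f$ is bounded and $e$ has oscillation at most $5|I|^\beta$ on every $I\in\mathcal I$, then*

$$\Big|\int mbef\Big|\lesssim\|e\|_2\|\Pi'f\|_2+R\sqrt{n\langle f,Tf\rangle}+\int H|f|.$$

*Proof.* Absorb $m$ into $b$, $\gamma_I$ and $\Omega$.

If $\gamma_I\int_Is>0$, use continuity to choose $\theta_I>0$ such that

$$\gamma_I=n^2R\,\theta_I\|u_I\|_2^2,\qquad u_I=(s\wedge\theta_I)1_I,$$

and let $A_I=\{x\in I:s(x)>\theta_I\}$. Otherwise let $u_I=0$ and $A_I=\varnothing$. In both cases,

$$\gamma_I\int u_I\ge n^2R\|u_I\|_2^4,\qquad z_I:=\gamma_I|A_I|^{1/2}\le n^2R\|u_I\|_2^3.$$

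The first inequality shows that $\xi=n^2\sum_I\|u_I\|_2^4$ is finite. If $\xi>1$, the family $(\xi^{-1/4}u_I)$ would be feasible in (3.1) with value at least $R\xi^{3/4}>\Omega(s)$. Hence $\xi\le1$, and $(u_I)$ is itself feasible.

Define $H=\sum_I\gamma_I1_{I\setminus A_I}$ and $\Gamma=\sum_Iz_I^{4/3}$. Then

$$\int Hs\le\sum_I\gamma_I\int u_I\le R,\qquad\Gamma^{3/4}\le R\sqrt n.$$

Next let $A_I'$ be the intersection of the sets $A_{I'}$ over all $I'\in\mathcal I$ containing $I$. Begin with the partition into the sets $A_B'$ and $B\setminus A_B'$, for base bins $B$. Let $\Pi'$ be its averaging projection.

Refine recursively. Split $A_I'$ into $A_{I_-}'$, $A_{I_+}'$ and a remainder, where $I_\pm$ are the halves of $I$. Remainders and the sets $B\setminus A_B'$ are never split again.

Let $\Delta_I$ project onto the functions supported on $A_I'$ that are constant on its three pieces and have integral zero. These projections are mutually orthogonal and have rank at most two. Since $be$ has oscillation $O(\gamma_I)$ on $I$, we have $\|\Delta_I(be)\|_2\lesssim z_I$.

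The successive averages of $be$ converge to $be(x)$ if $x\in A_I$ for all $I\ni x$. Otherwise, let $I\ni x$ be the largest interval with $x\notin A_I$. The final piece containing $x$ lies in $I$ if $I$ is a base bin, and in the parent of $I$ if not. The limiting error is thus $O(\gamma_I)=O(H(x))$. Therefore

$$be=\Pi'(be)+\sum_I\Delta_I(be)+O(H).$$

Put $T=\Gamma^{-1/2}\sum_Iz_I^{2/3}\Delta_I$, or $T=0$ if $\Gamma=0$. Then $\|T\|_{HS}^2\le2$, and Cauchy–Schwarz gives

$$\sum_Iz_I\|\Delta_If\|_2\le\Gamma^{3/4}\langle f,Tf\rangle^{1/2}.$$

Integrating the expansion of $be$ against $f$ proves the lemma. ∎

Let $\|P-P'\|$ denote the essential supremum of the differences between the probabilities (2.1).

**Proposition 4.4.** *For every $P^\circ\in\mathcal P_1$ there is an interval, honest on $\mathcal P_1$, such that for all $P\in\mathcal P_1$,*

$$E_P\operatorname{diam}\mathcal C\lesssim\frac{R_n(P^\circ)}\lambda\big(1+n\|P-P^\circ\|^2\big).$$

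*It can be computed from any $n'\ge\max(2,n/2)$ of the observations.*

*Proof.* Define $t,V,V_k,\Psi,b$ and $R=R_n(P^\circ)$ from $P^\circ$. Mark its other features by $\circ$.

Partition $[0,1]$ into measurable sets $E_{k'}$ on which $c_{k'}^\circ$ is the largest of the four masses. For $k\ne k'$, introduce the bounded observable variables

$$U_1=Z-\zeta^\circ(X),\qquad U_2=V-\mu_V^\circ(X),$$

$$U_{kk'}=1_{E_{k'}}(X)\{\sigma_kU_1\mathbf 1_k-c_k^\circ(X)\}.$$

Under $P$, their conditional means are

$$e=\zeta-\zeta^\circ,\qquad e_V=\mu_V-\mu_V^\circ,\qquad f_{kk'}=1_{E_{k'}}(c_k-c_k^\circ+\sigma_ke\nu_k).$$

We use three identities:

$$g(\zeta)=g(\zeta^\circ)+be+O(e^2+J_*^{-2\beta}),$$

$$E_P[U_1U_2\mid X]=C_V+ee_V,$$

$$C_V=\sum_{k\ne k'}\sigma_k(V_k-V_{k'})1_{E_{k'}}c_k.$$

The last follows from $\sum_k\sigma_kc_k=0$. Together they give

$$\Psi(P)=\ell_0+\sum_{k\ne k'}\sigma_k(V_k-V_{k'})\int bef_{kk'}+O(\|e\|_2^2+\|e_V\|_2^2+n^{-r}),\tag{4.4}$$

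where $\ell_0=E_P[U_1\{g(\zeta^\circ)U_2+bC_V^\circ\}]$. Smoothness gives $\|e\|_2^2\le\|\Pi e\|_2^2+Kn^{-r}$, and likewise for $e_V$.

For each ordered pair, apply Lemma 4.3 with $m=V_k-V_{k'}$ and

$$s=1_{E_{k'}}c_k^\circ\le c_k^\circ\wedge c_{k'}^\circ.$$

Monotonicity now enters. Since $c_k\ge0$, we have $f_{kk'}\ge-s-|e|$, and hence

$$\int H_{kk'}|f_{kk'}|\le\int H_{kk'}f_{kk'}+2R+KJ_*^{-\beta}\|e\|_2.\tag{4.5}$$

Define

$$\ell_1=\sum_{k\ne k'}E_P[H_{kk'}(X)U_{kk'}],$$

$$Q=\|\Pi e\|_2^2+\|\Pi e_V\|_2^2+\sum_{k\ne k'}\langle f_{kk'},(\Pi'_{kk'}+nRT_{kk'})f_{kk'}\rangle.$$

Combining (4.4), (4.5) and $R\sqrt{ny}\le R+nRy$ yields

$$|\Psi(P)|\lesssim R+|\ell_0|+|\ell_1|+Q.\tag{4.6}$$

Estimate $\ell_0$ and $\ell_1$ by sample means, with variance $O(1/n)$.

Each term of $Q$ has the form $\langle f,\mathcal Tf\rangle$. Here $f=E_P[U\mid X]$, $U$ is bounded, and $\mathcal T$ is positive semidefinite with $\|\mathcal T\|_{HS}\lesssim nR$. Estimate this term by averaging $U_i\mathcal T(X_i,X_j)U_j$ over pairs of distinct observations. The estimate is unbiased, and the Hoeffding decomposition bounds its variance by a constant times

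$$\frac{\|\mathcal T\|_{HS}^2}{n^2}+\frac{\|\mathcal Tf\|_2^2}n\lesssim R^2+R\langle f,\mathcal Tf\rangle.$$

By Chebyshev's inequality, with probability at least $1-\alpha$,

$$|\hat\ell_0-\ell_0|+|\hat\ell_1-\ell_1|\le KR,\qquad|\hat Q-Q|\le Q/2+KR.$$

By (4.2) and (4.6), for a sufficiently large constant $K'$ the set

$$\mathcal C=\big\{t'\in\Theta:\ \lambda|t'-t|\le K'(R+|\hat\ell_0|+|\hat\ell_1|+|\hat Q|)\big\}$$

is honest.

At $P^\circ$, both $\ell_0$ and $\ell_1$ vanish, as do all the conditional means above. Hence

$$|\ell_0|+|\ell_1|\lesssim\|P-P^\circ\|,\qquad Q\lesssim nR\|P-P^\circ\|^2.$$

The variance bounds and $R\ge n^{-1/2}$ now give the stated expected diameter. ∎

Taking $P^\circ=P$ proves Theorem 3.1(ii).

For (iii), use $\Theta$ when $n<4$. Otherwise choose a finite $n^{-1/2}$-net in $\mathcal P_{00}$, which is a bounded finite-dimensional set. From the first half of the sample, select the net point $P^\circ$ closest to the empirical frequencies of $(Z,D,Y,S)$. Apply Proposition 4.4 to the second half. Conditioning on the first half shows that the result is honest on $\mathcal P_1$.

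For $P\in\mathcal P_{00}$, we have $E\|P-P^\circ\|^4\lesssim n^{-2}$. Between the two laws, $b$ and $c_k$ differ by $O(\|P-P^\circ\|)$, and $\tau_g$ differs by $O(\|P-P^\circ\|/\lambda)$. Thus (3.1) and (4.1) give

$$R_n(P^\circ)\le R_n(P)+K\|P-P^\circ\|.$$

Taking expectations in Proposition 4.4 proves (iii). ∎

### 4.4 Evaluating the modulus

Write

$$\Phi(b,s)=n^{-2\beta}\big\||b|s^{1-4\beta}\big\|_{1/(1-\beta)}.$$

We first show that, for $s$ constant on base bins,

$$\Omega(s)\lesssim\Phi(b,s)\lesssim\Omega(s)+n^{-r}.\tag{4.7}$$

Abbreviate $\Phi=\Phi(b,s)$. If $\Phi=0$, then $\Omega(s)=0$. Otherwise, on $\{bs\ne0\}$, define a local width $h$ by

$$|b|h^\beta s=n^2\Phi\,hs^4.$$

Substitution gives

$$\int|b|h^\beta s=\Phi,\qquad|b|h^\beta s=|b|^{4/3}h^{(4\beta-1)/3}(n^2\Phi)^{-1/3}.\tag{4.8}$$

For a feasible family, let $a_I=|I|^{-1/2}\|u_I\|_2$. Then $a_I\le s$ on $I$, $\int u_I\le|I|a_I$, and $\sum_I|I|^2a_I^4\le n^{-2}$.

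Intervals with $|I|\le h$ contribute at most $K\int|b|h^\beta s=K\Phi$. For the others, use

$$\gamma_Ia_I\le n^2\Phi|I|a_I^4+\gamma_I^{4/3}(n^2\Phi|I|)^{-1/3}.$$

Multiply by $|I|$ and sum. The first terms total at most $\Phi$. The second terms form geometric series because $4\beta<1$, and they total $O(\Phi)$ by (4.8). This proves the first half of (4.7).

For the second half, assume $\Phi\ge n^{-r}$. On each base bin where $h\le1/J_*$, take $u_I=s1_I$ for the dyadic intervals with $h/2<|I|\le h$. The family is feasible because $\int hs^4=n^{-2}$. Its value is at least $2^{-\beta}\int_{\{h\le1/J_*\}}|b|h^\beta s$.

Where $h>1/J_*$, (4.8) bounds the integrand by

$$KJ_*^{(1-4\beta)/3}n^{-(2-r)/3}\lesssim n^{-r}.$$

This proves (4.7).

Under the assumptions of Corollary 3.2(a), $\varepsilon w\le c_k\wedge c_{k'}\le w$ and $1\le\max|V_k-V_{k'}|\le2$. Rescaling feasible families shows that $\Omega_n(P)\asymp\Omega(w)$. By (4.1), $\Omega(w)=\Omega(\Pi w)+O(n^{-r})$. By Minkowski's and Jensen's inequalities,

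$$|\Phi(b,\Pi w)-\Phi(g'(\zeta),w)|\lesssim n^{-2\beta}\big(J_*^{-\beta}+\|w-\Pi w\|_1^{1-4\beta}\big)\lesssim n^{-r}.$$

Part (a) now follows from (4.7) and Theorem 3.1.

For (b), let $s$ be arbitrary. At length $1/J$, feasibility and Hölder's inequality give

$$\sum_{|I|=1/J}\int u_I\le\|s\|_1\wedge J^{1/4}n^{-1/2}.$$

Multiplying by $J^{-\beta}$ and summing over dyadic $J$ yields

$$\Omega(s)\lesssim n^{-2\beta}\|s\|_1^{1-4\beta}.\tag{4.9}$$

Since $\|c_k\|_1\le2\lambda$, Theorem 3.1(ii) gives the upper bound in (b). Part (a), applied at $P^{(p)}$, gives the lower bound. ∎

### 4.5 The uniform lower bounds

Fix $p\in(1/4,3/4)$ with $g'(p)\ne0$. Put $\omega=\lambda$ for $\mathcal P_1$ and $\omega=1$ for $\widetilde{\mathcal P}$.

For $\mathcal P_1$ and $\lambda<n^{-r/2}$, the lower bound in Theorem 3.3 follows from (3.2) and Theorem 3.1(i) at $P^{(p)}$. We may therefore assume $\omega\ge n^{-r/2}$.

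Let $J=\lceil(n\omega)^{2/(2\beta+1)}\rceil$, so that $J\ge n$ and $J^{-\beta}\le\omega$. Use one sign $v_j$ for each of $J$ equal bins $I_j$, and put

$$\phi_v(x)=\sum_jv_j1_{I_j}(x)\sin(2\pi Jx),\qquad\delta=\kappa(J^{-\beta}\wedge\lambda).$$

The null laws modify $P^{(p)}$ by

$$c_{11}=\tfrac34\lambda+\kappa\omega\phi_v,\qquad c_{10}=\tfrac34\lambda-\kappa\omega\phi_v.$$

The alternatives make the same modification and also set $\zeta=p+\delta\phi_v$. All these laws have $w=3\lambda/2$ and $C_Y=\kappa\omega\phi_v$.

The null laws have target zero, and they lie in $\mathcal P_0$ when $\omega=\lambda$. Under the alternatives,

$$\Psi_Y=\kappa\omega\delta\{g'(p)/2+O(\delta)\}.$$

Thus $|\tau_g|\asymp\kappa\omega\delta/\lambda$, which is below one for small $\kappa$. All the laws belong to the relevant model.

Given the covariates, bins are independent under both mixtures. In a bin with $m$ observations, the likelihood relative to $P^{(p)}$ is

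$$\tfrac12\sum_{v=\pm1}\prod_{i=1}^m\{1+v(A_i+B_i)\}.$$

Here $|A_i|\lesssim\kappa\omega$ and $|B_i|\lesssim\delta\le\kappa\omega$. The null likelihood is obtained by setting $B_i=0$, and it is at least $2^{-m}$.

Only products with an even number of factors survive the average over $v$. The two likelihoods therefore agree for $m\le1$. For $m\ge2$, their difference has at most $3^m$ terms, each containing some $B_i$ and at least one further factor. The conditional $\chi^2$ divergence is consequently at most

$$K18^m(\kappa\omega\delta)^21\{m\ge2\}.$$

Since $m$ is binomial with parameters $n$ and $1/J$, and $J\ge n$,

$$E[18^m1\{m\ge2\}]\le\tbinom n2(18/J)^2(1+17/J)^{n-2}\lesssim n^2/J^2.$$

The Kullback–Leibler divergence between the mixtures is therefore

$$O(n^2\kappa^2\omega^2\delta^2/J)=O(\kappa^4).$$

Pinsker's inequality and Lemma 4.1 give a lower bound of order $\omega(J^{-\beta}\wedge\lambda)/\lambda$. By (3.2), this is the required order in Theorem 3.3. It also gives the uniform lower bound in Proposition 3.4. ∎

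### 4.6 The uniform upper bounds

With $\omega$ as above, $\|C_V\|_1\le2\omega$ for $V\in\{D,Y\}$. We construct estimators satisfying

$$E|\widehat\Psi_V-\Psi_V|\lesssim\mathcal E:=n^{-r}+\omega(n\omega)^{-2\beta/(2\beta+1)}.\tag{4.10}$$

**Samples and resolutions.** First suppose that we have five independent Poisson samples, each of mean size $N=n/10$.

For dyadic $L$, a subscript $L$ denotes averaging over $L$ equal bins. For a binary $U$ with conditional mean $f$, the histogram

$$\hat f_L(x)=\frac LN\sum_iU_i1\{X_i\sim_Lx\}$$

is unbiased for $f_L$, where $\sim_L$ means membership of the same bin. It satisfies

$$0\le E\hat f_L(x)\hat f_L(y)\le1+(L/N)1\{x\sim_Ly\}.\tag{4.11}$$

Rounding up to powers of two, take

$$J_0=n,\qquad J=J_*\vee(n\omega)^{2/(2\beta+1)},\qquad M=\sqrt{J_0J}.$$

Then $J_0\le M\le J\lesssim n^2$. Abbreviate the subscript $J_0$ to $0$, and write $\mu=\mu_V$ and $m=E[ZV\mid X]$.

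**Linearizing the weight.** From the first sample, form a dyadic histogram $\hat\zeta$ with about $n^{1/(2\beta+1)}$ bins, clipped to $[1/4,3/4]$. The histogram bias bound and the fourth central moment of a Poisson variable give

$$\sup_xE|\hat\zeta(x)-\zeta(x)|^3\lesssim n^{-3\beta/(2\beta+1)}\le n^{-2\beta}.$$

Let $G$ be the quadratic Taylor polynomial of $g$ at $\hat\zeta(x)$. Define

$$a_1=G'(\zeta_0),\qquad a_0=G(\zeta_0)-\zeta_0a_1.$$

These are polynomials in $\zeta_0$ of degrees at most one and two. Their coefficients are bounded, are known given the first sample, and are constant on the $J_0$ bins. Moreover,

$$|g(\zeta)-a_0-a_1\zeta|\lesssim|\hat\zeta-\zeta|^3+n^{-2\beta}.$$

Since $C_V=m-\zeta\mu$, it follows that

$$E\Big|\Psi_V-\int(a_0+a_1\zeta_J)(m_J-\zeta_J\mu_J)\Big|\lesssim\omega n^{-2\beta}+\omega J^{-\beta}+J^{-2\beta}.\tag{4.12}$$

**The cubic term.** In (4.12), replace $\int a_1\zeta_J^2\mu_J$ by

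$$\int a_1\big\{\zeta_M^2\mu_M+\mu_0(\zeta_J^2-\zeta_M^2)+2\zeta_0(\zeta_J\mu_J-\zeta_M\mu_M)\big\}.$$

Put $u=\zeta_J-\zeta_M$ and $u'=\mu_J-\mu_M$. Both have mean zero on each of the $M$ bins. The replacement error is therefore exactly

$$\int a_1\{(\mu_J-\mu_0)u^2+2(\zeta_M-\zeta_0)uu'\}.$$

This is $O(n^{-\beta}M^{-2\beta})=O(n^{-2\beta}J^{-\beta})=O(J^{-2\beta})$.

**Variance.** The resulting functional is a bounded number of integrals of monomials, each with at most four factors. Estimate the factors of each monomial by histograms from distinct remaining samples. Given the first sample, this is unbiased.

Consider a monomial with resolutions $L_1\ge\dots\ge L_j\ge J_0$. Its estimated integrals over the $J_0$ bins are conditionally independent. By (4.11), its conditional variance is at most a constant times

$$\sum_{|B|=1/J_0}\iint_{B\times B}\prod_i\Big(1+\frac{L_i}N1\{x\sim_{L_i}y\}\Big)\,dx\,dy\lesssim\frac1n\prod_{i\ge2}\frac{L_i}n.$$

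Each monomial has either at most two factors finer than $J_0$, or exactly three, all at resolution $M$. Every variance is thus

$$O(J/n^2+M^2/n^3)=O(J/n^2).$$

Adding $\sqrt J/n$ to (4.12) gives (4.10).

To work with $n$ observations, draw the five Poisson sizes and use disjoint blocks of the data. Return zero if their sum exceeds $n$. This event has probability at most $2/n$, so (4.10) is preserved.

**Inversion.** Following Anderson and Rubin (1949), take

$$\mathcal C=\{t\in\Theta:|\widehat\Psi_Y-t\widehat\Psi_D|\le K'\mathcal E\}.$$

Markov's inequality makes this set honest for a sufficiently large $K'$. Every $t\in\mathcal C$ satisfies

$$|t-\tau_g|\,\Psi_D\le K'\mathcal E+|\widehat\Psi_Y-\Psi_Y|+|\widehat\Psi_D-\Psi_D|.$$

Since $\Psi_D\gtrsim\lambda$, the expected diameter is $O(\mathcal E/\lambda)$. This completes Theorem 3.3 and the uniform part of Proposition 3.4 for nonconstant $g$. ∎

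### 4.7 The remaining relaxed-model bounds

For the lower bound at $P^{(p)}$, use the alternatives of Section 4.5 with $\omega=1$ and $J=n^2$. Compare them directly with $P^{(p)}$. Lemma 4.2 applies with $\Sigma\lesssim\kappa^4/n^2$, and Lemma 4.1 gives the order $1\wedge n^{-2\beta}/\lambda$.

For the upper bound, repeat Proposition 4.4 with $P^\circ=P^{(p)}$, $s\equiv1$ and $R=n^{-r}+2\Omega(1)$. By (4.9), $R\lesssim n^{-2\beta}$. Monotonicity was used only in (4.5), which we replace by $\int H|f|\lesssim\int H\le R$.

If $g$ is constant, take $J=J_*$ in Section 4.6. Then $a_0=g$ and $a_1=0$, and the terms involving $\omega$ disappear. The lower bound follows from Theorem 3.1(i), because $\mathcal P_1\subset\widetilde{\mathcal P}$. This completes Proposition 3.4. ∎

## 5 Implications and Finite-Sample Limitations

### 5.1 Contraction regimes

Take $\beta=1/8$ and $\lambda=n^{-a}/32$, with $a\ge0$. Each risk has order $n^{-\max(e,0)}$, with $e$ as follows.

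| Target and coverage model | At $P^{(p)}$, $p\ne1/2$ | Minimax |
|---|---|---|
| Overlap-weighted, either model | $1/3-a$ | $1/3-a$ |
| LATE, monotone model | $\min\{1/3-a,\ 1/4-a/2\}$ | $\min\{1/3-a,\ (1-a)/5\}$ |
| Same ratio, relaxed model | $1/4-a$ | $1/5-a$ |

For $1/4\le a<1/3$, monotonicity permits uniform contraction. Without it, no honest set contracts even at $P^{(p)}$, a law that satisfies monotonicity.

The location of compliers also matters. Modify $P^{(p)}$ by setting $c_k=(3\lambda/4\theta)1_{[0,\theta]}$, where $32\lambda\le\theta\le1$. This preserves the three means, $\Lambda$ and $\tau_g$. For every $\beta<1/4$, Corollary 3.2 gives the rate

$$1\wedge\Big\{\frac{n^{-r}}\lambda+|g'(p)|\,\theta^{3\beta}(n\lambda^2)^{-2\beta}\Big\}.$$

For the LATE, $g'(1/2)=0$. The balanced reference law of [HA] is therefore exceptional: at that law, removing the overlap weights has no cost in rate at any strength.

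### 5.2 What the rates do not show

The bounds hold for every $n\ge2$, but their constants are not optimized, and the procedures are designed for proofs. The lower bound at an individual law requires interiority.

Theorem 3.1(ii) is a benchmark attained by a procedure tuned to the law. We prove simultaneous attainment over $\mathcal P_{00}$, and its impossibility over $\mathcal P_0$ when $g$ is not constant and $\lambda\gg n^{-r/2}$. We do not characterize the intermediate classes.

## 6 Discussion and Conclusion

For overlap weights, one rate describes every interior law and the worst case, with or without monotonicity. Any other weight in our class allows propensity fluctuations to interact with rough complier masses. Monotonicity limits that interaction, and the modulus (3.1) measures what remains at each law.

In this model, the no-defiers assumption therefore does more than identify the LATE. It changes the rate at which the LATE can be learned and the weakest instrument with which it can be learned at all. Unknown designs, unknown smoothness and sharp constants are not addressed here.

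## References

[HA] *Honest Adaptation in Binary IV Models.* Manuscript, cited by its running title.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.

Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* 47.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *J. Amer. Statist. Assoc.* 92.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

Chetverikov, D. and Wilhelm, D. (2017). Nonparametric instrumental variable estimation under monotonicity. *Econometrica* 85.

Chhor, J. and Carpentier, A. (2021). Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346.

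Coussens, S. and Spiess, J. (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2006). Moving the goalposts: addressing limited overlap in the estimation of average treatment effects by changing the estimand. NBER working paper.

Frölich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. *J. Econometrics* 139.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *J. Amer. Statist. Assoc.* 113.

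Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Tchetgen, E., Li, L., Robins, J. and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. *Statist. Probab. Lett.* 78.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46.

Zhu, Y. (2021). Phase transition of the monotonicity assumption in learning local average treatment effects. arXiv:2103.13369.
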